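# Censored Exploration and the Blind Scheduling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a scheduler that must learn job size distributions from its own censored observations while an adversary chooses the arrival times. For $K$ job classes and $m$ machines, we give an efficient algorithm whose queue length at every time is at most $Q+\tilde O(\sqrt{KQ}+Km)$, where $Q$ is the queue length of any policy that knows the distributions and all future arrival times. The distributions are arbitrary, and the term $\sqrt{KQ}$ is unavoidable. Earlier learning guarantees required memoryless sizes or uncensored training data, and did not allow adversarial arrivals. Our algorithm carries the optimistic cut-offs of dark pool allocation over to the allocation of machine time.

## 1 Introduction

We consider the problem of *learning to schedule from censored service*. Jobs from $K$ classes arrive over time at a system with $m$ machines. Each job needs an unknown amount of service, its *size*, which is revealed only when the job finishes. The scheduler may interrupt and resume jobs freely, and wants to keep the queue short.

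The right way to do this depends on the size distributions. If all sizes in a class are similar, its jobs should be run to completion. If a few are enormous, a job that has run for a while should be set aside. But a job set aside after $x$ units reveals only that its size exceeds $x$, and finding out more delays every other job. We ask how much longer the queue of a *blind* scheduler, which starts with no information about sizes, must be than the queue of one that is told the distributions.

We determine the answer up to logarithmic factors and an additive term. Let $Q(t)$ be the queue length of our algorithm at time $t$, and let $Q^\pi(t)$ be that of any informed policy $\pi$. The two runs can be coupled so that, with high probability, for all $t$ simultaneously,

$$Q(t)\le Q^\pi(t)+\tilde O\left(\sqrt{K\,Q^\pi(t)}+Km\right).$$

The number of jobs and the largest size enter only through logarithms. Arrival times are arbitrary, and no stability or moment condition is needed. The policy $\pi$ may know all arrival times and the exact multiset of sizes in each class. It follows that the total flow time of our algorithm is within a factor $1+o(1)$ of the best informed policy on every sufficiently congested instance.

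Our starting point is the dark pool algorithm of Ganchev, Kearns, Nevmyvaka and Vaughan (2009). That algorithm keeps a *cut-off* below which censored data determine the tail probabilities accurately, behaves optimistically at the cut-off, and otherwise allocates greedily. We allocate machine time in the same way, but must overcome two obstacles. First, each additional share sent to a dark pool is worth no more than the last, so a single unit of optimism suffices there. The value of serving a job can rise and fall arbitrarily with its age, so our optimism must extend over whole stretches of service. Second, a queue is never reset. To obtain $\sqrt{Q^\pi(t)}$, we must charge every error to the jobs that are still waiting, however many have already left.

### 1.1 Related Work

The closest work is that of Merlis et al. (2023). They learn to schedule $K$ classes of *exponential* jobs that are all present at time zero on one machine, with excess flow time of order $n^{3/2}$ for $n$ jobs. They name online arrivals and multiple machines as possible generalizations. Queue-length regret is studied in the literature on queueing bandits (Krishnasamy et al., 2018, 2021; Bae and Lee, 2026), where service is memoryless and arrivals are stochastic. Within their own models these results can be sharper than ours, especially when queues are short.

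For known distributions, the Gittins policy is optimal on one machine without arrivals (Sevcik, 1974; Gittins, 1979), and nearly optimal on several machines with Poisson arrivals (Scully et al., 2020). Moseley et al. (2025) make it robust to errors in given distributions. Ramakrishna et al. (2025) and Gast et al. (2026) estimate it from uncensored samples, for Poisson arrivals.

Non-clairvoyant scheduling instead compares with a scheduler that knows each job's size. On one machine the best competitive ratio is then $2$ without arrivals and $\Theta(\log n)$ with them (Motwani et al., 1994; Kalyanasundaram and Pruhs, 2003; Becchetti and Leonardi, 2004). Our benchmark is instance optimality up to reordering, in the spirit of Afshani et al. (2017). Rozhoň (2026) proves instance optimality, to leading order, in different scheduling models where a job can be tested or optimized before it is run.

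Several of our tools have precedents. Trying the most informative surviving candidate is a standard response to one-sided feedback (Cesa-Bianchi et al., 2015; Chen et al., 2022). Theorem 2 is a localized form of the discrepancy bounds used in grid matching (Leighton and Shor, 1989). Lemma 6 combines dual fitting (Anand et al., 2012) with a volume argument in the style of Leonardi and Raz (1997).

## 2 Preliminaries

There are at most $n$ jobs, where $n\ge2$, indexed in order of arrival. Job $j$ has an integer release time $r_j\ge0$, a class that is seen on arrival, and a positive integer size $X_j$. An adversary fixes the release times, the classes, and the multiset of sizes in each class. Independently in each class, the sizes are then assigned to the jobs in uniformly random order. By conditioning on the multisets, this model covers sizes drawn i.i.d. from an arbitrary distribution for each class. We write $p$ for the largest size and $P$ for the sum of the sizes.

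The *age* of a job is the number of units of service it has received. A released job is *waiting* until its age equals its size. At each time $t=0,1,\dots$, the learner gives one unit to each of at most $m$ waiting jobs and observes which of them finish. The queue length $Q(t)$ counts the waiting jobs just before this service. The *total flow time* is $F=\sum_tQ(t)$. The learner is given only $m$, $n$ and a confidence parameter $\delta\in(0,1)$.

An *informed policy* knows everything the adversary fixed, but not the random assignment. We give it extra power: it may hand out its $m$ units one at a time, see the result of each, and give several to the same job. A *schedule* is any such allocation of at most $m$ units per step to waiting jobs, possibly chosen in hindsight.

Throughout, $L=\lceil\ln(2n^4/\delta)\rceil$, and $O(\cdot)$ hides only absolute constants. For a fixed class, $T(x)$ is the fraction of its sizes that exceed $x$. Thus $T(0)=1$ and $T(\infty)=0$. We put $W(a)=\sum_{0\le x<a}T(x)$, which is the mean of $\min\{X,a\}$.

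## 3 Ordered Schedules are Sufficient

We have no explicit description of the best informed policy. In this section we show that we need only one structural fact about it. Call a schedule *ordered* if, at all times, every waiting job has age at least that of every later job in its class.

**Theorem 1** *For every informed policy there is an informed policy that always produces an ordered schedule and whose queue-length process has the same distribution.*

**Proof:** We use the conditional probabilities that underlie the Kaplan–Meier estimator (Kaplan and Meier, 1958). Suppose a job of age $x$ is about to be served. In its class, let $N_x$ be the number of sizes greater than $x$, and $D_x$ the number equal to $x+1$. Let $n_x$ be the number of jobs of the class that have already received an $(x+1)$st unit, and $d_x$ the number that finished on that unit.

Given the history, the assignment of sizes is uniform among the consistent ones. Condition also on the set of jobs in the class with size greater than $x$. Exactly $N_x-n_x$ of these have not received an $(x+1)$st unit, including the job being served. The history says nothing more about these jobs individually, so their sizes are exchangeable. The job therefore finishes with probability

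$$\frac{D_x-d_x}{N_x-n_x}.\tag{1}$$

Now simulate the given policy. Whenever it serves a job of class $k$ and age $x$, serve instead the earliest waiting job of class $k$ and age $x$, and report the outcome to the simulation. The real and simulated systems always have equally many waiting jobs of each class and age, and the same counts $n_x,d_x$. By (1), the simulation has the same distribution as a true run.

The real schedule is ordered, by induction. When a job of age $x$ is served, all earlier waiting jobs of its class have age at least $x$ and different from $x$, and hence at least $x+1$. ∎

It thus suffices to compete with all ordered schedules. We will do so even for those chosen with full knowledge of the sizes.

## 4 Censored Scheduling Algorithm

We begin with an overview of the algorithm and its analysis. Each waiting job has a *level* $i\ge1$. For $i\ge0$, define a *price* of time and a *ceiling* on service by

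$$\lambda_i=2^{-i/n},\qquad \theta_i=4L\cdot2^{\lceil i/n\rceil},\qquad\text{so that}\quad 4L\le\lambda_i\theta_i\le8L.\tag{2}$$

Levels with the same ceiling form a *scale*. Note that $\lambda_{i+1}\ge(1-1/n)\lambda_i$.

Each class is divided into at most $L$ *groups*. Group $0$ is its first job. For $g\ge1$, group $g$ consists of its jobs in positions $64^{g-1}+1,\dots,64^g$. Group $g$ has a cut-off $c_g(i)\le\theta_i$ at each level, estimated from the earlier groups of the class. Roughly, this is the greatest age up to which service might be worthwhile if a completion is worth $1$ and a unit of time costs $\lambda_i$. We write $a_j(i)$ for the cut-off that applies to job $j$.

A waiting job is *free* if all waiting jobs in earlier groups of its class have a higher level. We will see that the cut-off of a free job can be computed from the observations made so far.

**Algorithm 1**: Main algorithm.

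> **for** $t=0,1,2,\dots$ **do**
> 1. Give level $1$ to each job released at time $t$.
> 2. *Estimation step.* While some free job $j$, of level $i$, has age at least $a_j(i)$, raise its level to $i+1$.
> 3. *Allocation step.* Sort the free jobs by increasing level, breaking ties by increasing index. Serve the first $m$, or all of them if there are fewer.

The level of a job *at time $t$* means its level after the estimation step. The analysis has four steps.

**Step 1:** We prove a convergence bound for tail counts that holds for all monotone patterns of censoring at once. Its error depends on the number of *censored* observations.

**Step 2:** We define the cut-offs and prove an *Exploitation Lemma*: each cut-off is nearly optimal at its price. Optimism ensures that earlier groups have explored every stretch of service that a later group needs.

**Step 3:** We prove a *Comparison Lemma*, which transfers this guarantee from means to the realized sizes. We also prove an *Allocation Lemma*, which assigns prices to jobs so that no schedule can have spent much more than ours.

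**Step 4:** Adding these two lemmas cancels the cost of time and leaves a comparison of queue lengths.

### 4.1 Convergence under Monotone Censoring

Fix a class with $N$ jobs, and number them $1,\dots,N$ in order of arrival. Sort its sizes in decreasing order, and let job $j$ receive the size in position $\rho_j$. Then $\rho$ is a uniform permutation, and $X_j>x$ exactly when $\rho_j\le NT(x)$.

The *count* of a subset of $\{1,\dots,N\}^2$ is the number of points $(j,\rho_j)$ in it. Its *mass* is its cardinality divided by $N$. A *rectangle* is a product of two intervals.

**Lemma 1** *With probability at least $1-\delta$, in every class, every rectangle with count $Y$ and mass $\mu$ satisfies $|\sqrt Y-\sqrt\mu|\le\sqrt L$, and hence $|Y-\mu|\le2\sqrt{\mu L}+L$.*

**Proof:** The count is hypergeometric. Suppose we draw $k$ items without replacement from a population in which a fraction $u$ is marked. By Hoeffding (1963, Theorems 1 and 4), the probability that the marked fraction of the sample is at least $v>u$, or at most $v<u$, is at most $\exp(-k\,\mathrm{KL}(v\|u))$. Since $\mathrm{KL}(v\|u)\ge(\sqrt v-\sqrt u)^2$, each rectangle fails with probability at most $2e^{-L}$. There are at most $n^4$ rectangles in all. ∎

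We call the event in Lemma 1 the *good event*. The rest of Section 4 is deterministic.

**Theorem 2** *Assume the good event. Let $I$ be an interval of jobs in one class, let $(v_j)_{j\in I}$ be nonincreasing with values in $\{0,1,\dots,\infty\}$, and let $M=\sum_{j\in I}T(v_j)$. Then*

$$\Big|\#\{j\in I:X_j>v_j\}-M\Big|=O\big(L^2\sqrt M+L^3\big).$$

**Proof:** The integers $k_j=NT(v_j)$ are nondecreasing. We must compare the count and mass of $\{(j,\rho):j\in I,\ \rho\le k_j\}$. Discard the jobs with $k_j=0$, and split the rest into at most $L$ intervals $I_s=\{j:2^s\le k_j<2^{s+1}\}$. The numbers $A_s=|I_s|2^s/N$ sum to at most $M$.

Fix $s$ and write $A=A_s$. Let $k_j^{(h)}$ be $k_j$ rounded down to a multiple of $2^h$. Let $h_0$ be the least $h\in\{0,\dots,s\}$ with $2^{s-h}\le\max\{1,\sqrt{A/L}\}$.

For $h_0\le h\le s$, the monotone sequence $k_j^{(h)}$ takes at most $2^{s-h}$ values on $I_s$. The band $\{k_j^{(h+1)}<\rho\le k_j^{(h)}\}$ over $I_s$ is therefore a disjoint union of at most $2^{s-h}$ rectangles, of total mass at most $A2^{h-s}$. By Lemma 1 and Cauchy–Schwarz, its count and mass differ by at most

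$$2\sqrt{AL}+2^{s-h}L\le3\sqrt{AL}+L.$$

Since $k_j^{(s+1)}=0$, all that remains is the set $\{k_j^{(h_0)}<\rho\le k_j\}$. It is empty if $h_0=0$. Otherwise it lies in at most $2^{s-h_0}$ rectangles of total mass at most $A2^{h_0-s}\le2\sqrt{AL}$, by the minimality of $h_0$. Its count and its mass are then both at most $5\sqrt{AL}+L$.

There are at most $L$ bands, so $I_s$ contributes $O(L\sqrt{A_sL}+L^2)$. Summing over $s$ with Cauchy–Schwarz gives the result. ∎

### 4.2 Optimistic Cut-offs

We continue with a single class. Suppose a job is served until it finishes or reaches age $a$. Charging $1$ for failing to finish and $\lambda_i$ for each unit of time gives the mean cost

$$\Phi_i(a)=T(a)+\lambda_iW(a).$$

For $g\ge1$, let $\hat T_g(x)$ be the fraction of the first $64^{g-1}$ jobs whose size exceeds $x$. Define $\hat\Phi_{g,i}$ as $\Phi_i$ with $\hat T_g$ in place of $T$. Put

$$B=20L,\qquad e_g=\sqrt{L/64^{g-1}},\qquad \hat w_g(x)=e_g\Big(\sqrt{\hat T_g(x)}+2e_g\Big).$$

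An age $a$ is *$g$-plausible at level $i$* if

$$\hat\Phi_{g,i}(a)-\hat\Phi_{g,i}(b)\le2B\,\hat w_g(b)\quad\text{for all }0\le b<a.$$

In words, the data do not yet show that it would be better to stop earlier. Age $0$ is always plausible.

**Algorithm 2**: Cut-offs of a class at level $i\ge1$.

> $c_0(i)\leftarrow\theta_i$
>
> **for** $g=1,2,\dots$ **do** $c_g(i)\leftarrow$ the largest $a\le c_{g-1}(i)$ that is $g$-plausible at level $i$

We set $c_g(0)=0$. The cut-offs are nonincreasing in $g$. They are nondecreasing in $i$, because lowering the price preserves plausibility.

At level $i^*=n\lceil\log_2(np)\rceil$ we have $\lambda_{i^*}p\le1/n\le\hat w_g$, so age $p$ is plausible for every group. All cut-offs at this level are thus at least $p$, and no job passes it. In particular, the estimation step terminates.

The cut-offs use only censored data. If a job of group $g$ is free at level $i$, then each job in a group $h<g$ has either finished or reached age $c_h(i)$. For every $1\le g'\le g$, this determines $\hat T_{g'}$ on $[0,c_{g'-1}(i)]$, where it equals the Kaplan–Meier estimate from those jobs. This is all that Algorithm 2 needs. Each $\hat T_{g'}$ has at most $n$ jumps, and between jumps plausibility reduces to $O(n)$ linear inequalities in $a$. A cut-off can therefore be found in $\mathrm{poly}(n)$ arithmetic operations.

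A competing schedule may serve a job beyond the ceiling. In that case we charge it only for the time up to the ceiling. Define $\bar\Phi_d(b)=\Phi_d(b)$ for $b\le\theta_d$, and $\bar\Phi_d(b)=\lambda_dW(\theta_d)$ for $\theta_d<b\le\infty$.

**Lemma 2 (Exploitation Lemma)** *Assume the good event. Let $d\ge1$, and let $a=a_j(d-1)$ for the $j$th job of a class. For every $b\in\{0,1,\dots,\infty\}$,*

$$\Phi_d(a)-\bar\Phi_d(b)\le O\left(\sqrt{\frac{L^3\,T(\min\{a,b\})}{j}}+\frac{L^3}{j}\right).$$

**Proof:** If $j=1$, the left side is at most $1+8L$. If $d=1$, then $a=0$ and the left side is at most $1-\lambda_1\le1/n$. So suppose the job is in a group $g\ge1$ and that $i=d-1\ge1$. We drop the subscript $i$ from $\Phi,\hat\Phi,\lambda$ and $\theta$.

For $1\le h\le g$, let $w_h(x)=e_h(\sqrt{T(x)}+e_h)$, which is nonincreasing in $x$. Lemma 1 gives $|\hat T_h-T|\le2w_h$ and $w_h\le\hat w_h\le3w_h$. By (2), for $u<v\le\theta$,

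$$\big|\hat\Phi_h(v)-\hat\Phi_h(u)-\Phi(v)+\Phi(u)\big|\le(2+8L)\cdot2w_h(u)\le Bw_h(u).\tag{3}$$

We first show that

$$\Phi(a)-\Phi(b)\le7B\,w_g(\min\{a,b\})\quad\text{for all }b\le\theta.\tag{4}$$

For $b<a$, this follows from (3) and the plausibility of $a$. For $b\ge a$, let $a'$ minimize $\Phi$ on $[a,\theta]$, and suppose for contradiction that $\Phi(a)-\Phi(a')>Bw_g(a)$. Then $a'>a$, and $\hat\Phi_g(a')<\hat\Phi_g(a)$ by (3).

The age $a'$ is $g$-plausible. Against $u<a$, this follows from the plausibility of $a$. Against $a\le u<a'$, it follows from (3) and $\Phi(a')\le\Phi(u)$.

The age $a'$ is also $h$-plausible for $1\le h<g$. Indeed, for every $u<a'$ we have $\Phi(a')-\Phi(u)\le7Bw_g(u)\le Bw_h(u)$, since $e_h\ge8e_g$. Then (3) gives $\hat\Phi_h(a')-\hat\Phi_h(u)\le2B\hat w_h(u)$.

As $a'\le c_0(i)$, induction on $h$ now gives $a'\le c_g(i)=a$. This contradiction proves (4).

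Next we handle service beyond the ceiling. Let $U(u)=W(\theta)-W(u)$. We claim that some $u\le\theta$ has $\lambda U(u)\ge2T(u)$. If not, then $T(\theta)>0$ and hence $T(\theta)\ge1/n$. Also $U(0)<2/\lambda$, and $U(u+1)=U(u)-T(u)\le(1-\lambda/2)U(u)$ for $u<\theta$. Hence

$$\frac{\theta}{2n}\le U(\theta/2)\le\frac2\lambda e^{-\lambda\theta/4}.$$

Since $\lambda\theta\ge4L$, this implies $Le^L\le n$, which is false.

For such a $u$ we have $\lambda W(\theta)\ge\Phi(u)+T(u)$. By (4),

$$\Phi(a)-\lambda W(\theta)\le7Bw_g(\min\{a,u\})-T(u)\le7Bw_g(a)+O(B^2e_g^2),\tag{5}$$

where for $u<a$ we used $7Be_g\sqrt{T(u)}-T(u)\le(7Be_g)^2/4$.

Finally, let $\kappa=\lambda_d/\lambda\in[1-1/n,1]$. Then $\Phi_d(a)\le\kappa\Phi(a)+1/n$. Moreover, $\bar\Phi_d(b)$ is at least $\kappa\Phi(b)$ if $b\le\theta$, and at least $\kappa\lambda W(\theta)$ otherwise. The lemma follows from (4), (5) and $e_g^2\le64L/j$. ∎

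### 4.3 Comparison and Allocation Lemmas

The next lemma compares realized costs. Its error depends only on the jobs that at least one side leaves unfinished.

**Lemma 3 (Comparison Lemma)** *Assume the good event. Let $I$ be an interval of jobs in one class. Let $(d_j)_{j\in I}$ be nonincreasing levels in a single scale with ceiling $\theta$, and put $\alpha_j=a_j(d_j-1)$. Let $(b_j)_{j\in I}$ be nonincreasing with values in $\{0,1,\dots,\infty\}$, and let $q=\#\{j\in I:X_j>\min\{\alpha_j,b_j\}\}$. Then*

$$\sum_{j\in I}\Big[\mathbf 1\{X_j>\alpha_j\}-\mathbf 1\{X_j>b_j\}+\lambda_{d_j}\big(\min\{X_j,\alpha_j\}-\min\{X_j,b_j,\theta\}\big)\Big]\le O\big(L^2\sqrt q+L^4\big).$$

**Proof:** The sequence $\alpha_j$ is nonincreasing and at most $\theta$. Replace each $b_j>\theta$ by $\infty$. This preserves monotonicity and $q$, and can only increase the sum. Let $M=\sum_jT(\min\{\alpha_j,b_j\})$. Theorem 2 gives $M=O(q+L^4)$, so it suffices to bound the sum by $O(L^2\sqrt M+L^4)$.

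Put $Z_j(x)=\mathbf 1\{X_j>x\}-T(x)$. Since $\min\{X,a\}=\sum_{x<a}\mathbf 1\{X>x\}$, the sum equals

$$\sum_j\big[\Phi_{d_j}(\alpha_j)-\bar\Phi_{d_j}(b_j)\big]+\sum_j\big[Z_j(\alpha_j)-Z_j(b_j)\big]+\sum_{x<\theta}\sum_j\lambda_{d_j}\big(\mathbf 1\{x<\alpha_j\}-\mathbf 1\{x<b_j\}\big)Z_j(x).$$

The first term is at most $O(L^2\sqrt M+L^4)$, by Lemma 2, Cauchy–Schwarz and $\sum_{j\le n}1/j\le L$. The second is $O(L^2\sqrt M+L^3)$, by two applications of Theorem 2.

For the third, fix $x$. The sets $\{j:x<\alpha_j\}$ and $\{j:x<b_j\}$ are initial segments of $I$. Their indicators therefore differ on an interval $I_x$, with constant sign. On $I_x$ we have $\min\{\alpha_j,b_j\}\le x$, so $|I_x|T(x)\le M$. By Lemma 1, the sum of $Z_j(x)$ over any subinterval of $I_x$ is at most $2\sqrt{ML}+L$ in absolute value.

The weights $\lambda_{d_j}$ are nondecreasing and at most $8L/\theta$. Summation by parts thus bounds the inner sum by $(8L/\theta)(2\sqrt{ML}+L)$. Summing over the $\theta$ values of $x$ completes the proof. ∎

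We turn to the greedy allocation. By construction, a job $j$ at level $i$ has age at least $a_j(i-1)$, and if it is free its age is below $a_j(i)$. The next two lemmas show that waiting for earlier groups rarely holds up the machines.

**Lemma 4** *At each time, the levels of the waiting jobs of a class are nonincreasing in their index. In particular, the earliest waiting job of a class at a given level is free.*

**Proof:** For jobs in different groups this holds because only free jobs are raised. Within a group $g$, we show by induction on time that ages are also nonincreasing. Let $j<j'$ be waiting jobs of the group whose ages are in order.

Suppose $j$ has level $i$ and $j'$ has a higher level. Then $j$ is free, because earlier groups have levels at least that of $j'$. Its age is at least that of $j'$, hence at least $c_g(i)$. So $j$ would have been raised, a contradiction.

Now suppose $j'$ is served at level $i$. Either $j$ also has level $i$, in which case it is served too, or its age is at least $c_g(i)$, which exceeds the age of $j'$. In both cases the ages remain in order. ∎

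Call a time *$i$-stalled* if, for some $i'\le i$, every free job of level $i'$ is served but some job of level $i'$ is not free.

**Lemma 5** *There are at most $KL\theta_i$ times that are $i$-stalled.*

**Proof:** At such a time, take a job of level $i'$ that is not free. Let $h$ be the group of the earliest waiting job of its class at level $i'$. Group $h$ precedes the group of the job we took, so all of it has been released, and its waiting jobs have level at least $i'$.

Those at level $i'$ are free, have age below $c_h(i')\le\theta_i$, and are served. The others have age at least $c_h(i')$. So the least age of a waiting job in group $h$ is below $\theta_i$ and strictly increases, where we take it to be $\infty$ once the group is finished. This least age never decreases after the group is released. Each of the at most $KL$ groups thus accounts for at most $\theta_i$ times. ∎

Fix a time $t$ with $Q(t)>0$. Let $i_-$ be the lowest level of a waiting job, and let $J_t$ be the number of scales that meet $[i_-,i^*+1]$.

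**Lemma 6 (Allocation Lemma)** *There is a set $R$ of consecutive jobs released by time $t$, with levels $d_j\in[i_-,i^*+1]$ that are nonincreasing within each class, such that the following hold for $\alpha_j=a_j(d_j-1)$.*

*(a) $Q(t)\le m+\#\{j\in R:X_j>\alpha_j\}$.*

*(b) If $z_j$ are the ages at time $t$ under any schedule, then*

$$\sum_{j\in R}\lambda_{d_j}\big(\min\{z_j,\theta_{d_j}\}-\min\{X_j,\alpha_j\}\big)\le O(mKL^2J_t).$$

**Proof:** For $i_-\le i\le i^*$, let $\tau_i\ge-1$ be the last time up to $t$ at which fewer than $m$ waiting jobs have level at most $i$. Let $R_i=\{j:\tau_i<r_j\le t\}$. These sets increase with $i$. We use two facts.

1. Fewer than $m$ jobs outside $R_i$ ever wait at a level at most $i$ during $[\tau_i,t]$. This is because each of them was already doing so at time $\tau_i$.
2. At each time strictly between $\tau_i$ and $t$ that is not $i$-stalled, all $m$ machines serve jobs of level at most $i$.

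Let $y_j$ be the ages at time $t$ under our algorithm. Any schedule gives at most $m(t-\tau_i-1)^+$ units to $R_i$. By these facts and Lemma 5, our algorithm falls short of that number by at most $m\theta_i+mKL\theta_i$. Hence

$$\sum_{j\in R_i}(z_j-y_j)\le2mKL\theta_i.\tag{6}$$

Put $R=R_{i^*}$. For $j\in R$, let $i_j$ be the least $i\ge i_-$ with $j\in R_i$. Let $d_j$ be the minimum of $i_j+1$ and the levels, at time $t$, of all waiting jobs $j'\le j$ in the class of $j$. These levels are nonincreasing within each class.

If $j\in R$ is waiting, its level is at least $d_j$, so $X_j>y_j\ge\alpha_j$. Together with Fact 1 for $i=i^*$, this proves (a). It also shows that $y_j-\min\{X_j,\alpha_j\}=(y_j-\alpha_j)^+$, an identity that holds for finished jobs as well.

Write $\mu_j=\lambda_{d_j}$ and $\nu_j=\lambda_{i_j+1}\le\mu_j$. The sum in (b) is at most

$$\sum_j\nu_j(z_j-y_j)+\sum_j(\mu_j-\nu_j)\big(\min\{z_j,\theta_{d_j}\}-y_j\big)+\sum_j\mu_j(y_j-\alpha_j)^+.$$

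*First sum.* Put $\gamma_i=\lambda_{i+1}-\lambda_{i+2}$ for $i<i^*$, and $\gamma_{i^*}=\lambda_{i^*+1}$. The sum equals $\sum_i\gamma_i\sum_{j\in R_i}(z_j-y_j)$. By (2), $\gamma_i\theta_i\le8L/n$ for $i<i^*$, and $\gamma_{i^*}\theta_{i^*}\le8L$. There are at most $nJ_t$ levels, so (6) gives the bound $O(mKL^2J_t)$.

*Second sum.* A finished job contributes at most zero. A waiting job contributes at most $(\mu_j-\nu_j)\theta_{d_j}\le8L(i_j+1-d_j)/n$. If $j$ is waiting and $d_j\le i<i_j$, then $j\notin R_i$, and its level is $d_j\le i$ by Lemma 4. By Fact 1, each $i$ arises in this way for fewer than $m$ jobs. So the waiting jobs satisfy $\sum_j(i_j-d_j)^+\le mnJ_t$, and the second sum is at most $8L(mJ_t+1)$.

*Third sum.* Each unit counted by $(y_j-\alpha_j)^+$ was given to $j$ at a level of at least $d_j$. Fix a scale with ceiling $\theta$, and consider the jobs whose $d_j$ lies in it.

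If $d_j=i_j+1$, then by Fact 2 each such unit was given at an $i_j$-stalled time. Lemma 5, applied to the highest level of the scale, bounds the total number of these units by $mKL\theta$.

Otherwise, let $j'\le j$ be the earliest job of the same class that is waiting at level $d=d_j$ at time $t$. When $j$ received the unit, $j'$ had level at most $d$, so by Lemma 4 both had level exactly $d$. Since $j$ was free, $j'$ is in the same group $g$ and was served at the same time. But $j'$ is served at most $c_g(d)-c_g(d-1)$ times at level $d$. For this class and level there are thus at most $m\sum_g(c_g(d)-c_g(d-1))$ such units. Over the levels of the scale this telescopes, and over all classes it gives at most $mKL\theta$.

Every unit has weight $\mu_j\le8L/\theta$. Each scale therefore contributes at most $16mKL^2$, which proves (b). ∎

### 4.4 Combining the Lemmas

We can now prove our main result. Let $J=\lceil\log_2(np)\rceil+1$.

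**Theorem 3 (Main Theorem)** *With probability at least $1-\delta$, for every time $t$ and every ordered schedule $S$, the queue length of Algorithm 1 satisfies*

$$Q(t)\le Q^S(t)+O\Big(\sqrt{KJL^4\,Q^S(t)}+KJL^2(L^2+m)\Big).$$

*At all but at most $p/n$ times, the bound holds with $J$ replaced by $L$. For every informed policy $\pi$, the runs of Algorithm 1 and $\pi$ can be coupled so that the same statements hold with $Q^\pi$ in place of $Q^S$.*

**Proof:** Assume the good event, and fix $t$ with $Q(t)>0$. Take $R$, $d_j$ and $\alpha_j$ from Lemma 6, and let $z_j$ be the ages under $S$. Let $b_j$ be the least age of a job $j'\le j$ of the same class that is waiting under $S$, or $\infty$ if there is none. The $b_j$ are nonincreasing within each class. Since $S$ is ordered, $z_j=\min\{X_j,b_j\}$, and $j$ is waiting under $S$ exactly when $X_j>b_j$.

Let $q_1=\#\{j\in R:X_j>\alpha_j\}$ and $q_2=\#\{j\in R:X_j>b_j\}\le Q^S(t)$. Split $R$ by class and by the scale of $d_j$. This gives at most $KJ_t$ intervals. Sum Lemma 3 over them, apply Cauchy–Schwarz, and add Lemma 6(b). The time terms cancel, and with $D=KJ_tL^4$ we obtain

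$$q_1-q_2\le O\Big(\sqrt{D(q_1+q_2)}+D+mKL^2J_t\Big).$$

Solving for $q_1$ gives $q_1\le q_2+O(\sqrt{Dq_2}+D+mKL^2J_t)$. The first claim follows from Lemma 6(a) and $J_t\le J$.

For the second claim, let $s$ be the largest positive integer with $4L2^s\le p/n^2$, or $0$ if there is none. Whenever $i_-\le ns$, the earliest job of level $i_-$ is free and is served at an age below $\theta_{ns}\le p/n^2$. There are at most $p/n$ such times. At all other times $J_t\le J-s=O(L)$, because $4L2^{s+1}>p/n^2$.

The last claim follows from Theorem 1. ∎

## 5 Application: Total Flow Time

We now apply Theorem 3 to the classical objective of total flow time, and show that the leading term is optimal for both objectives.

### 5.1 Upper Bound

Let $\mathrm{OPT}$ be the least expected total flow time of an informed policy.

**Corollary 1** *With $\delta=1/n$, Algorithm 1 satisfies*

$$\mathrm E[F]\le\mathrm{OPT}+O\Big(\sqrt{KP\cdot\mathrm{OPT}\,\log^5n}+KmP\log^5n\Big).$$

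**Proof:** The algorithm serves a job whenever one is waiting, so $Q(t)>0$ at no more than $P$ times. Hence $F\le nP$, and failure of the good event contributes at most $P$ to the expectation. The exceptional times of Theorem 3 contribute at most $p\le P$. Sum the bound of Theorem 3, with $J$ replaced by $L=O(\log n)$, over the other times with $Q(t)>0$. Cauchy–Schwarz and Jensen's inequality give the result. ∎

The ratio $\mathrm E[F]/\mathrm{OPT}$ is therefore at most $1+o(1)$ whenever $\mathrm{OPT}/P$ grows faster than $Km\log^5n$. This holds however widely the sizes vary. On one machine, $\mathrm{OPT}/P$ is the average queue length of the best informed policy while it is busy.

### 5.2 Lower Bound

**Theorem 4** *Let $m=1$, and let $K$ divide $n$. For every blind algorithm there are size distributions on $\{1,3\}$ and an informed policy $\pi$ with the following property. If $n/K$ jobs of each class are released at time $0$ with independent sizes, then*

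$$\mathrm E[F]-\mathrm E[F^\pi]\ge\frac{\sqrt K\,n^{3/2}}{1152},\qquad\text{and}\qquad \mathrm E[Q(t)]-\mathrm E[Q^\pi(t)]\ge\frac{\sqrt{Kn}}{3456}\ \text{ for some }t.$$

**Proof:** Let $\epsilon=\sqrt{K/n}/72$, and give each class an independent uniform sign. A job $j$ whose class has sign $\sigma_j$ has size $1$ with probability $1/2+\sigma_j\epsilon$, and size $3$ otherwise. We may assume the algorithm never idles, since deleting idle steps only shortens the queue.

Number the steps $1,\dots,P$, and let $u_j$ be the step at which $j$ is first served. Given the signs and the past, the first, second and third units of job $j$ complete it with probabilities $1/2+\sigma_j\epsilon$, $0$ and $1$. The flow time is the sum of the numbers of the steps at which completions occur. So every non-idling policy has expected flow time

$$\mathrm E\Big[\frac{P(P+1)}4\Big]+\epsilon\,\mathrm E\Big[\sum_j\sigma_ju_j\Big]+\frac12\,\mathrm E\Big[\sum_{j:X_j=3}\Delta_j\Big],\tag{7}$$

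where $\Delta_j\ge1$ is the difference between the steps of the third and second units of $j$.

Let $\pi$ give one unit to each of the $n_+$ positive jobs, then finish these one at a time, and then run the $n_-$ negative jobs one at a time. Every $\Delta_j$ equals $1$. Negative jobs have mean size at least $2$, so given the signs, the $v$th of them has $\mathrm E[u_j]\ge n_++2v-1$. Under $\pi$, therefore,

$$\mathrm E\Big[\sum_j\sigma_ju_j\Big]\le\mathrm E\Big[\frac{n_+(n+1)}2-n\,n_-\Big]=-\frac{n(n-1)}4\le-\frac{n^2}8.$$

Under the blind algorithm, $u_j\in[1,3n]$ is a function of the sizes and of internal randomness. The divergence between the two size distributions is at most $16\epsilon^2$. By Pinsker's inequality, flipping one sign changes the law of the sizes by at most $\epsilon\sqrt{8n/K}\le1/24$ in total variation. Thus $\mathrm E[\sigma_ju_j]\ge-(3n/2)/24=-n/16$ for each $j$.

By (7), the excess flow time is at least $\epsilon n^2/16$ on average over the signs, and hence for some choice of them. Both queues are empty from time $3n$ on, which gives the second claim. ∎

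In these instances $Q^\pi(t)\le n$, $P\le3n$ and $\mathrm{OPT}\le3n^2$. The square-root terms in Theorem 3 and Corollary 1 are thus optimal up to logarithmic factors. We have not tried to optimize those factors, and we do not know whether the additive term $Km$ can be reduced to $K+m$.
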